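# Sharp bounds on the uniform inefficiency of smoothing splines

Claude

*Autonomous unpublished manuscript*

**Abstract:** The uniform risk of the optimally tuned smoothing spline of order $m$ is compared with the minimax risk for the same design, for Gaussian noise and regression functions whose $m$-th derivative is bounded by one. For every design with at least $m$ distinct points, the ratio of the two risks is $O((\log n/\log\log n)^{1/4})$, and this order is attained. Over design densities bounded below by $w_1$, the worst ratio has order $\min\{1/w_1,\log n/\log\log n\}^{1/4}$. A fixed design density can keep the ratio above a multiple of $(\log n)^\vartheta$ for all large $n$, where $\vartheta=m(\sqrt{2m}-\sqrt{2m-1})^2$, and no larger order is possible. The lower bounds hold for a single polynomial regression function and for every data-driven choice of the smoothing parameter.

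## 1. Introduction

This paper is concerned with how far the optimality of smoothing splines in the uniform norm extends beyond regular designs. We compare the best smoothing spline with the best of all estimators for the same design, and determine the exact order of the worst loss. Two exponents appear. One governs the loss that a fixed design density can cause infinitely often, and the other the loss that it can cause for all large sample sizes.

Let $m$ be a natural number, and consider the observations

$$Y_i=f_o(X_i)+D_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the $D_i$ are independent standard normal random variables, independent of the design $\mathbf X=(X_1,\dots,X_n)\in[0,1]^n$. Assume that $f_o$ belongs to

$$\mathcal F=\{f\in W^{m,\infty}(0,1):\ \|f^{(m)}\|_\infty\le1\}. \tag{1.2}$$

The design is always assumed to contain at least $m$ distinct points. For some of the results, we also assume that

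$$X_1,X_2,\dots\ \text{are independent, with common density } w \text{ on } [0,1]. \tag{1.3}$$

The smoothing spline $f^{nh}$ is the solution of

$$\text{minimize}\quad \frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2+h^{2m}\int_0^1|f^{(m)}|^2\quad\text{over}\quad f\in W^{m,2}(0,1). \tag{1.4}$$

Eggermont and LaRiccia [3] proved almost sure bounds on $\|f^{nh}-f_o\|_\infty$, uniformly over a wide range of $h$, under a moment condition on the noise and the design condition

$$0<w_1\le w\le w_2<\infty. \tag{1.5}$$

For the best $h$, their bound is the minimax rate $(\log n/n)^{m/(2m+1)}$ of Stone [13]. So under (1.5) the rate cannot be improved, and the question is how much of (1.5) can be given up.

For later uniform bounds on kernel ridge estimators, see, e.g., [7, 10, 14]. Hou and Li [7] attain the optimal rate with a wavelet kernel under (1.5), and show that replacing the penalty by an equivalent one can spoil the bias. Peng [10] shows that ridge regression on Legendre polynomials misses the optimal rate for every tuning. In these negative results, the penalty is at fault. Estimation under inhomogeneous or vanishing design densities is studied by Gaïffas [4, 5, 6], by Antoniadis, Pensky and Sapatinas [2], and by Schmidt-Hieber and Zamolodtchikov [11], for estimators other than smoothing splines. Silverman [12] showed that the smoothing spline does adapt to the design to some extent, since its local bandwidth grows where the data are sparse. We know of no earlier result that determines what this adaptation loses in the uniform norm.

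To state the results, define the minimax risk of the design and the risk of the best spline,

$$R_n^*=\inf_{\hat f}\sup_{f_o\in\mathcal F}\mathbb E\big[\|\hat f-f_o\|_\infty\mid\mathbf X\big],\qquad R_n=\inf_{h>0}\sup_{f_o\in\mathcal F}\mathbb E\big[\|f^{nh}-f_o\|_\infty\mid\mathbf X\big], \tag{1.6}$$

where $\hat f$ ranges over all estimators. The *inefficiency* of the spline is $Q_n=R_n/R_n^*$. To cover data-driven smoothing parameters, we also consider

$$\mathfrak Q_n=\frac1{R_n^*}\,\inf_{h>0}\|f^{nh}-f_*\|_\infty\qquad\text{for the model with}\quad f_o(t)=f_*(t)=\frac{t^m}{m!}. \tag{1.7}$$

In (1.7), the choice of $h$ may use both the data and the true regression function. Note that $Q_n\ge\mathbb E[\mathfrak Q_n\mid\mathbf X]$.

Let $\ell_n=\log n/\log\log n$. Throughout, $c$, $C$ and $n_0$ denote positive constants that depend on $m$ only, and so do the constants implied by $\asymp$.

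**Theorem 1.** *Assume (1.1) and (1.2). Let $n\ge n_0$, $0\le w_1\le1$, and $\rho=\min\{1/w_1,\ell_n\}$.*

*(a) For every design with at least $m$ distinct points, $Q_n\le C\ell_n^{1/4}$.*

*(b) Under (1.3) with $w\ge w_1$, we have $Q_n\le C\rho^{1/4}$ with probability at least $1-n^{-2}$.*

*(c) There is a density $w$, depending on $n$ and $w_1$, with $w_1\le w\le2$, such that under (1.3),*

$$\min\{Q_n,\mathfrak Q_n\}\ge c\,\rho^{1/4}$$

*with probability at least $1-\exp(-c\sqrt{\log n})$.*

Thus, for Gaussian noise, the upper bound in (1.5) is not needed for optimality. The price of the lower bound is $w_1^{-1/4}$, until it saturates at $\ell_n^{1/4}$. The exponent is the same for all orders $m$.

In part (c), the density changes with $n$. For a fixed density, a second exponent appears,

$$\vartheta=m\big(\sqrt{2m}-\sqrt{2m-1}\big)^2. \tag{1.8}$$

**Main Theorem.** *Assume (1.1) through (1.3).*

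*(a) For every design density $w$, almost surely,*

$$\limsup_{n\to\infty}\frac{Q_n}{\ell_n^{1/4}}\le C\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{Q_n}{(\log n)^\vartheta}\le C.$$

*(b) There is a bounded density, positive on $(0,1]$, for which almost surely,*

$$\limsup_{n\to\infty}\frac{\min\{Q_n,\mathfrak Q_n\}}{\ell_n^{1/4}}\ge c.$$

*(c) There is a continuous density, positive almost everywhere, for which almost surely,*

$$\liminf_{n\to\infty}\frac{\min\{Q_n,\mathfrak Q_n\}}{(\log n)^\vartheta}\ge c.$$

For linear splines, $\vartheta=3-2\sqrt2\approx0.172$, and for cubic splines, $\vartheta=14-8\sqrt3\approx0.144$. As $m\to\infty$, it decreases to $1/8$. Since Gaussian noise satisfies the moment condition of [3], the examples show that the optimality proved there fails without a lower bound on $w$, however $h$ is chosen.

The examples combine two features. The first is one short stretch with few data, which calls for a small $h$. The second is a large number of tiny gaps, which calls for a large $h$. A piecewise polynomial estimator is hurt by neither. The stretch contains few of its pieces, so the maximum of the noise there is small, and the gaps are bridged by the neighboring data. A single smoothing parameter cannot exploit both facts.

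## 2. The smoothing spline estimator

In this section, the design is arbitrary and fixed. Put $\lambda=nh^{2m}$. The inner product

$$\langle f,g\rangle_\lambda=\sum_{i=1}^nf(X_i)g(X_i)+\lambda\int_0^1f^{(m)}g^{(m)}$$

makes $W^{m,2}(0,1)$ a reproducing kernel Hilbert space. This is the approach of [3], except that we keep the discrete design measure. The normal equations for (1.4) say that $e=f^{nh}-f_o$ satisfies

$$\langle e,\varphi\rangle_\lambda=\sum_{i=1}^nD_i\varphi(X_i)-\lambda\int_0^1f_o^{(m)}\varphi^{(m)}\qquad\text{for all }\varphi\in W^{m,2}(0,1). \tag{2.1}$$

A *cell of level* $k\ge0$ is one of the $2^k$ intervals $[(i-1)2^{-k},i2^{-k})$, the last one being closed. Let $\mathcal J_k$ be the set of these cells, and write $\|g\|_J=\sup_J|g|$. Let $\Pi$ be the space of polynomials of degree less than $m$. By the equivalence of norms on $\Pi$, we have $\|p^{(r)}\|_J\le C|J|^{-r}\|p\|_J$ for $p\in\Pi$.

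For a finite measure $\mu$ on $[0,1]$, define the *information* in the cell $J$ by

$$I_\mu(J)=\min\Big\{\int_Jp^2\,d\mu:\ p\in\Pi,\ \|p\|_J=1\Big\}. \tag{2.2}$$

Let $\mu_n=\sum_{i\le n}\delta_{X_i}$ and $I=I_{\mu_n}$. Then $I(J)>0$ if and only if $J$ contains at least $m$ distinct design points. In that case, let $P_Jg\in\Pi$ be the least-squares fit to the values $g(X_i)$, $X_i\in J$. Since $P_J$ is an orthogonal projection,

$$\|P_Jg\|_J^2\le\frac1{I(J)}\sum_{X_i\in J}|(P_Jg)(X_i)|^2\le\frac1{I(J)}\sum_{X_i\in J}|g(X_i)|^2. \tag{2.3}$$

The following classical argument needs no upper bound on the number of design points in $J$.

**Lemma 1.** *If $I(J)>0$ and $g\in W^{m,2}(0,1)$, then for $0\le r<m$,*

$$\|(g-P_Jg)^{(r)}\|_J\le|J|^{m-1-r}\int_J|g^{(m)}|.$$

*Proof.* Let $u=g-P_Jg$, and suppose that $u$ has fewer than $m$ zeros in $J$. Then there is a $p\in\Pi$, vanishing at the sign changes of $u$, such that $pu>0$ wherever $u\ne0$ in $J$. Some design point in $J$ is not a zero of $u$, so $\int_Jpu\,d\mu_n>0$. This contradicts the definition of $P_J$.

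Hence $u$ has at least $m$ zeros in $J$. By Rolle's theorem, each of $u,u',\dots,u^{(m-1)}$ vanishes somewhere in $J$. Now integrate repeatedly. □

Put

$$\mathcal E_J(g)=\sum_{X_i\in J}|g(X_i)|^2+\lambda\int_J|g^{(m)}|^2,\qquad v_k^2=\frac{2^{-(2m-1)k}}{\lambda}.$$

We call $J\in\mathcal J_k$ *good* if $I(J)\ge v_k^{-2}$, and *bad* otherwise.

**Lemma 2.** *If $J\in\mathcal J_k$ is good, then for all $g\in W^{m,2}(0,1)$, $0\le r<m$, and $s,t\in J$,*

$$\|g^{(r)}\|_J\le C2^{kr}v_k\,\mathcal E_J(g)^{1/2},\qquad|g(s)-g(t)|\le C\big(2^k|s-t|\big)^{1/2}v_k\,\mathcal E_J(g)^{1/2}.$$

*Proof.* For the first bound, apply (2.3) to $P_Jg$, and Lemma 1 with Cauchy–Schwarz to $g-P_Jg$. If $m\ge2$, the second bound follows from the first with $r=1$. If $m=1$, it is Cauchy–Schwarz. □

## 3. The design

We summarize a design by two sequences. For a finite measure $\mu$, let

$$T_k(\mu)=\inf\Big\{T>0:\sum_{J\in\mathcal J_k}e^{-TI_\mu(J)}\le\tfrac12\Big\},\qquad U_k(\mu)=\max_{J\in\mathcal J_k}\frac1{I_\mu(J)}. \tag{3.1}$$

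These may be infinite. If $T_k(\mu)$ is finite, the infimum is attained. We write $T_k=T_k(\mu_n)$ and $U_k=U_k(\mu_n)$. For piecewise polynomial least squares at level $k$, the number $U_k$ controls the largest pointwise variance, while $T_k$ controls the squared uniform norm of the noise.

**Lemma 3.** *For every nonzero finite measure $\mu$ and all $k\ge0$, the following hold.*

*(a) $T_k(\mu)\le T_{k+1}(\mu)$, and $\frac12U_k(\mu)\le T_k(\mu)\le(k+1)U_k(\mu)$.*

*(b) $T_k(\mu)\ge(k+1)2^{k-1}/\mu([0,1])$.*

*(c) $U_{k-x}(\mu)\le C\,T_k(\mu)/\big((x+1)2^x\big)$ for integers $0\le x\le k$.*

*(d) For $s>0$, at most $\exp(sT_k(\mu))$ cells of level $k$ have $I_\mu(J)\le s$.*

*Proof.* A polynomial with $\|p\|_J=1$ has norm one on one of the two halves of $J$. So $I_\mu(J)$ is at least the smaller of the informations in its halves, which gives the monotonicity of $T_k(\mu)$. The rest of (a), and (d), are immediate from (3.1).

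For (b) and (c), we may assume that $T_k(\mu)$ is finite. By Jensen's inequality, any $M\ge1$ cells of level $k$ satisfy

$$\sum I_\mu(J)\ge\frac{M\log(2M)}{T_k(\mu)}. \tag{3.2}$$

Taking all cells and using $I_\mu(J)\le\mu(J)$ gives (b).

For (c), let $J'\in\mathcal J_{k-x}$ and $p\in\Pi$ with $\|p\|_{J'}=1$. Then $|p|\ge\frac12$ on a subinterval of $J'$ of length $c|J'|$. This subinterval meets $M\ge\max\{1,c2^x\}$ cells $J$ of level $k$, and on each of them $\int_Jp^2d\mu\ge\frac14I_\mu(J)$. Now apply (3.2). □

Under (1.3), let $W$ be the distribution with density $w$. By the equivalence of norms on $\Pi$,

$$w\ge s\text{ on a subinterval of }J\text{ of length at least }|J|/8\quad\Longrightarrow\quad I_W(J)\ge cs|J|. \tag{3.3}$$

The next lemma transfers bounds from $W$ to the sample.

**Lemma 4.** *Under (1.3), for $n\ge2$ there is an event $\Omega_n$, determined by $\mathbf X$ and of probability at least $1-n^{-2}$, on which the following hold whenever $2^k\le n$. For $J\in\mathcal J_k$,*

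$$\tfrac12nW(J)-C\log n\le\mu_n(J)\le2nW(J)+C\log n, \tag{3.4}$$

$$\tfrac12nI_W(J)-C\log n\le I(J)\le2nI_W(J)+C\log n. \tag{3.5}$$

*Moreover,*

$$\frac1{T_k}\le\max\Big\{\frac{4n}{T_k(W)},\,C\log n\Big\},\qquad\frac n{T_k(W)}\le\max\Big\{\frac4{T_k},\,C\log n\Big\}. \tag{3.6}$$

*Proof.* Let $p\in\Pi$ with $\|p\|_J\le1$. By Bernstein's inequality, with probability at least $1-2e^{-y}$,

$$\Big|\int_Jp^2d\mu_n-n\int_Jp^2dW\Big|\le\tfrac12n\int_Jp^2dW+Cy.$$

There are at most $2n$ cells to consider. For each of them, the unit ball of $(\Pi,\|\cdot\|_J)$ has a $1/n$-net of at most $(3n)^m$ elements, and passing to the net changes each term by at most $2$. A union bound with $y=C\log n$ gives the inequality for all $J$ and $p$ at once. This proves (3.4) and (3.5).

Now suppose that two measures satisfy $I_\mu\le2I_\nu+s$ on $\mathcal J_k$, and that $T=T_k(\mu)<1/(3s)$. Then

$$\sum_Je^{-4TI_\nu(J)}\le\Big(\sum_Je^{-2TI_\nu(J)}\Big)^2\le\big(\tfrac12e^{1/3}\big)^2<\tfrac12,$$

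so that $T_k(\nu)\le4T$. Thus, in all cases, $1/T_k(\mu)\le\max\{4/T_k(\nu),3s\}$. Applying this to $\mu_n$ and $nW$, in both orders, gives (3.6). □

By the Borel–Cantelli lemma, $\Omega_n$ occurs for all large $n$, almost surely.

## 4. The minimax risk

In this section, we bound $R_n^*$ in terms of the $T_k$. This is an auxiliary step, and the arguments are standard: piecewise polynomials for the upper bound, and independent signs on disjoint bumps for the lower bound, as in Korostelev [8].

Fix a $C^\infty$ function $\chi$ with $0\le\chi\le1$, with compact support in $(0,1)$, and equal to one on $[\frac14,\frac34]$. Let $\chi_J$ be its affine copy on the cell $J$. With $\Phi$ the standard normal distribution function, we use the elementary bound

$$1-\Phi(s)\ge\tfrac14e^{-s^2},\qquad s\ge0. \tag{4.1}$$

Let $k_n$ be the largest $k$ with $T_k\le4^{-mk}$, and put $k_n=0$ if there is no such $k$. By Lemma 3(b), we have $8^{k_n}\le n$.

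**Lemma 5.** *For every design and all $k\ge0$,*

$$c\min\{4^{-mk},T_k\}\le(R_n^*)^2\le C\,(4^{-mk}+T_k). \tag{4.2}$$

*Moreover, $(R_n^*)^2\asymp4^{-mk_n}+T_{k_n}$.*

*Proof.* For the upper bound, assume that $T_k<\infty$, and fit a least-squares polynomial on each $J\in\mathcal J_k$. By Lemma 1, the bias is at most $2^{-mk}$. By (2.3), the squared uniform norm of the noise part on $J$ is at most $\xi_J/I(J)$, where $\xi_J$ is chi-squared with $m$ degrees of freedom. For $y\ge4$,

$$\mathbb P\Big[\max_J\frac{\xi_J}{I(J)}>yT_k\Big]\le2^{m/2}\sum_Je^{-yT_kI(J)/4}\le2^{m/2}\,2^{-y/4}.$$

The upper bound follows.

For the lower bound, let $p_J$ attain the minimum in (2.2) for $\mu_n$, and put $g_J=\delta p_J\chi_J$. By the equivalence of norms on $\Pi$,

$$\|g_J\|_\infty\ge c_1\delta,\qquad\|g_J^{(m)}\|_\infty\le C_1\delta\,2^{mk}.$$

Choose $\delta=\min\{2^{-mk}/C_1,\frac12T_k^{1/2}\}$. Then $f_o=\sum_J\sigma_Jg_J$ belongs to $\mathcal F$ for all signs $\sigma_J$. Let the signs be independent and symmetric, and put $s_J^2=\sum_ig_J(X_i)^2\le\delta^2I(J)$.

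The cells give independent testing problems. By (4.1), and since $\delta^2<T_k$, no procedure recovers all the signs with probability larger than

$$\prod_J\Phi(s_J)\le\exp\Big(-\tfrac14\sum_Je^{-\delta^2I(J)}\Big)\le e^{-1/8}.$$

An estimate with uniform error less than $c_1\delta$ recovers all the signs. Hence $R_n^*\ge c\delta$, which proves (4.2). For $k=0$, the cutoff $\chi_J$ may be omitted and $\delta=\frac12T_0^{1/2}$ used, so that also $(R_n^*)^2\ge cT_0$.

Finally, (4.2) at level $k_n+1$ gives $(R_n^*)^2\ge c4^{-mk_n}$. Either $T_{k_n}\le4^{-mk_n}$ or $k_n=0$, and in both cases the last claim follows. □

## 5. Uniform error bounds

We now bound the risk of the spline for an arbitrary fixed design. Following (2.1), write $e=\beta+Z$, where for all $\varphi\in W^{m,2}(0,1)$,

$$\langle\beta,\varphi\rangle_\lambda=-\lambda\int_0^1f_o^{(m)}\varphi^{(m)},\qquad\langle Z,\varphi\rangle_\lambda=\sum_{i=1}^nD_i\varphi(X_i). \tag{5.1}$$

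The bias $\beta$ is handled by the method of exponential weights; see Agmon [1].

**Lemma 6.** *If all cells of level $j$ are good and $f_o\in\mathcal F$, then $\|\beta\|_\infty\le C2^{-mj}$.*

*Proof.* Fix $t_0\in[0,1]$ and $0<\eta\le1$, and let $\omega(t)=1/\cosh\big(\eta2^j(t-t_0)\big)$. Then $|\omega^{(r)}|\le C\eta2^{jr}\omega$ for $1\le r\le m$, and $\omega$ varies by a bounded factor on each $J\in\mathcal J_j$. Put

$$\omega_J=\inf_J\omega,\qquad S=\sum_{J\in\mathcal J_j}\omega_J\,\mathcal E_J(\beta).$$

Take $\varphi=\omega\beta$ in (5.1), and write $\varphi^{(m)}=\omega\beta^{(m)}+\zeta$. By Leibniz' rule and Lemma 2, we have $\|\zeta\|_J\le C\eta\,\omega_J2^{mj}v_j\mathcal E_J(\beta)^{1/2}$. Therefore,

$$\lambda\int_J\zeta^2\le C\eta^2\omega_J^2\,\mathcal E_J(\beta).$$

By Cauchy–Schwarz on each cell, $\langle\beta,\varphi\rangle_\lambda\ge(1-C\eta)S$. Fix $\eta$, depending on $m$ only, so that $C\eta\le\frac12$. Then $\sum_J\omega_J\le C$, and

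$$\tfrac12S\le\lambda\int_0^1|\varphi^{(m)}|\le C(\lambda2^{-j})^{1/2}\sum_J\omega_J\,\mathcal E_J(\beta)^{1/2}\le C(\lambda2^{-j})^{1/2}S^{1/2}.$$

So $S\le C\lambda2^{-j}$. On the cell containing $t_0$, we have $\omega_J\ge c$, and Lemma 2 gives $|\beta(t_0)|\le Cv_jS^{1/2}\le C2^{-mj}$. □

For the noise, we quote a standard consequence of Dudley's entropy bound and Gaussian concentration; see [9], Chapters 3 and 11.

**Proposition 1.** *Let $G$ be a continuous centered Gaussian process on $[0,1]$, with $\mathbb E\,G(t)^2\le1$ and $\mathbb E|G(s)-G(t)|^2\le|s-t|$. Then $\mathbb P[\|G\|_\infty>C(1+y)]\le e^{-y^2}$ for all $y\ge0$.*

**Lemma 7.** *If all cells of level $j$ are good, then for every $K\ge j$,*

$$\mathbb E\|Z\|_\infty\le C\big(v_j+T_K^{1/2}+K^{1/2}v_K\big).$$

*Proof.* Let $F$ be a bounded linear functional, with representer $g$ for $\langle\cdot,\cdot\rangle_\lambda$. By (5.1), $F(Z)=\sum_iD_ig(X_i)$. Its variance is at most $\langle g,g\rangle_\lambda$, the squared norm of $F$. So by Lemma 2, Proposition 1 applies to $Z/(Cv_k)$ on any good cell of level $k$, after rescaling. By a union bound, any family $\mathcal A$ of at most $M$ good cells of level $k$ satisfies

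$$\mathbb E\Big(\max_{J\in\mathcal A}\|Z\|_J-Cv_k\sqrt{\log M}\Big)_+\le Cv_k. \tag{5.2}$$

For $j\le k<K$, let $\mathcal A_k$ consist of the good cells of level $k$ that have a bad half. Let $\mathcal A_K$ consist of all good cells of level $K$. These families cover $[0,1]$. To see this, follow the cells containing a given point from level $j$ on, and stop at level $K$ or just before the first bad cell.

For $k<K$, Lemma 3(a) and (d) give

$$|\mathcal A_k|\le\exp\big(T_{k+1}v_{k+1}^{-2}\big)\le\exp\big(CT_Kv_k^{-2}\big),$$

while $|\mathcal A_K|\le2^K$. So the term subtracted in (5.2) is at most $C(T_K^{1/2}+K^{1/2}v_K)$ for each of these families. Summing (5.2) over $k$, and using $\sum_{k\ge j}v_k\le Cv_j$, proves the lemma. □

All of our upper bounds on $Q_n$ come from the following result.

**Theorem 2.** *For every design and all integers $0\le j\le K$,*

$$R_n^2\le C\Big\{4^{-mj}+T_K+K\,2^{-(2m-1)(K-j)}\,U_j\Big\}.$$

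*Proof.* We may assume that $T_K<\infty$. Then $U_j\le2T_j\le2T_K$. Choose $\lambda$ so that $v_j^2=U_j$. All cells of level $j$ are then good, and Lemmas 6 and 7 apply. □

*Proof of Theorem 1(a).* Let $k=k_n$, and take $K=k$ and $j=k-x$ in Theorem 2. By Lemma 3(c) and Lemma 5,

$$Q_n^2\le C\Big\{4^{mx}+\frac{k\,4^{-mx}}{x+1}\Big\},\qquad0\le x\le k.$$

If $k\le2$, take $x=0$. Otherwise, take $x=\lfloor(4m)^{-1}\log_2(k/\log k)\rfloor$. Then $x+1\ge c\log k$, and so $Q_n\le C(k/\log k)^{1/4}$. Since $k\le\log_2n$, this proves (a). □

For later use, we record that the proof also gives

$$Q_n\le C(k_n+1)^{1/4}. \tag{5.3}$$

*Proof of Theorem 1(b).* By (a), we may assume that $\rho=1/w_1\le\ell_n$. On $\Omega_n$, (3.3) and (3.5) give

$$U_i\le C\rho\,2^i/n\qquad\text{whenever }8^i\le n.$$

Together with Lemma 3(a), this shows that $T_i\le4^{-mi}$ for $i=\lfloor\log_2n/(2m+2)\rfloor$. Thus $k=k_n\ge c\log n$. By Lemma 3(b), we have $U_{k-x}\le C\rho2^{-x}T_k/(k+1)$. Theorem 2 and Lemma 5 now give

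$$Q_n^2\le C\big(4^{mx}+\rho\,4^{-mx}\big),\qquad0\le x\le k.$$

Take $x=\lfloor(4m)^{-1}\log_2\rho\rfloor$. □

## 6. Test functions

In this section, we bound the error from below for all $h$ at once. Let $\varphi\in C^{2m}[0,1]$, with $\varphi^{(r)}(0)=\varphi^{(r)}(1)=0$ for $m\le r<2m$. Integration by parts gives $\int e^{(m)}\varphi^{(m)}=(-1)^m\int e\,\varphi^{(2m)}$. For $f_o=f_*$, it then follows from (2.1) that

$$\|e\|_\infty\Big(\sum_{i=1}^n|\varphi(X_i)|+\lambda\int_0^1|\varphi^{(2m)}|\Big)\ge\Big|\sum_{i=1}^nD_i\varphi(X_i)-\lambda\int_0^1\varphi^{(m)}\Big|. \tag{6.1}$$

We use two kinds of test functions. The bumps $\chi_J$ satisfy $\int\chi_J^{(m)}=0$, and they detect the noise. To detect the bias, fix a $C^\infty$ function $\psi$ on $[0,\infty)$, with $|\psi|\le1$, equal to $t^{m-1}$ near $0$, and vanishing on $[\frac12,\infty)$. Put $\psi_j(t)=\psi(2^jt)$. It is admissible in (6.1), and

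$$\int_0^1\psi_j^{(m)}=-(m-1)!\,2^{(m-1)j},\qquad\int_0^1|\psi_j^{(2m)}|\le C2^{(2m-1)j}.$$

Let $J^\circ$ denote the middle half of the cell $J$. It is the union of two cells.

**Theorem 3.** *Let $j\ge1$, $A=[0,2^{-j})$, and let $\mathcal B$ be a family of $N\ge2$ cells of level $K$. Suppose that $a,b>0$ and $0<\tau\le1$ satisfy*

$$\mu_n(A)\le a,\qquad\tau b\le\mu_n(J^\circ)\le\mu_n(J)\le b\quad(J\in\mathcal B),\qquad\tau a\,2^{-(2m-1)j}\le b\,2^{-(2m-1)K}. \tag{6.2}$$

*Then, for $f_o=f_*$ and a constant $c_\tau>0$ depending on $m$ and $\tau$ only,*

$$\inf_{h>0}\|f^{nh}-f_*\|_\infty\ge c_\tau\min\Big\{2^{-mj},\Big(\frac{\log N}b\Big)^{1/2}\Big\}, \tag{6.3}$$

*provided that*

$$\Big|\sum_{i=1}^nD_i\psi_j(X_i)\Big|\le\tfrac12\tau a\,2^{-mj}, \tag{6.4}$$

$$\max_{J\in\mathcal B}\Big|\sum_{i=1}^nD_i\chi_J(X_i)\Big|\ge\big(\tfrac12\tau b\log N\big)^{1/2}. \tag{6.5}$$

*Given the design, (6.4) fails with probability at most $2\exp(-\tau^2a4^{-mj}/8)$, and (6.5) fails with probability at most $\exp(-\sqrt N/2)$.*

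*Proof.* Let $\lambda_0=b\,2^{-(2m-1)K}$.

If $\lambda\le\lambda_0$, use $\varphi=\chi_J$ in (6.1), with $J$ attaining the maximum in (6.5). The factor multiplying $\|e\|_\infty$ is at most $Cb$. So $\|e\|_\infty\ge c_\tau(\log N/b)^{1/2}$.

If $\lambda\ge\lambda_0$, then $\tau a\le\lambda2^{(2m-1)j}$, and we use $\varphi=\psi_j$. The factor multiplying $\|e\|_\infty$ is at most $C\tau^{-1}\lambda2^{(2m-1)j}$. By (6.4), the right-hand side of (6.1) is at least $\frac12\lambda2^{(m-1)j}$. So $\|e\|_\infty\ge c_\tau2^{-mj}$.

The sum in (6.4) is normal with variance at most $a$, which gives the first probability bound. The $N$ sums in (6.5) are independent and normal, with variances at least $\tau b$. By (4.1), each exceeds the threshold in absolute value with probability at least $\frac12N^{-1/2}$. This gives the second bound. □

If the two failure probabilities add up to at most $\frac12$, then $R_n$ is at least half of the right-hand side of (6.3).

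## 7. The worst designs

We now construct the designs that attain the exponent $1/4$. Let $n\ge n_0$, $1\le\rho\le\ell_n$, and $1/\log n\le u\le1$. Define integers $k$, $x$, $j$ and $l$ by

$$2^{(2m+1)k}\le\frac{nu}{\log n}<2^{(2m+1)(k+1)},\qquad x=\Big\lfloor\frac{\log_2\rho}{4m}\Big\rfloor,\qquad j=k-x,\qquad l=\Big\lfloor\frac k2\Big\rfloor.$$

Then $k\asymp\log n$ and $j>l\ge2$. Let $A=[0,2^{-j})$. Let $\mathcal B$ consist of the left halves of the cells of level $k$ contained in $[2^{-l},2^{1-l})$. Thus $K=k+1$ and $N=2^{k-l}$. Define

$$\widetilde w=\begin{cases}\rho^{-1}&\text{on }A,\\ \rho^{-1/2}&\text{on the cells of }\mathcal B,\\ 1&\text{elsewhere.}\end{cases} \tag{7.1}$$

**Lemma 8.** *Assume (1.3), with $w\le2u\widetilde w$ on $[0,2^{1-l})$ and $w\ge u\widetilde w$ on $[2^{-k-1},1]$. Then $\min\{Q_n,\mathfrak Q_n\}\ge c\rho^{1/4}$ with probability at least $1-\exp(-c\sqrt{\log n})$.*

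*Proof.* We work on $\Omega_n$. Put $\nu=nu2^{-k}$, so that $\nu\asymp4^{mk}\log n$.

First consider the minimax risk. On the right half of a cell of level $k$, we have $w\ge u/\rho$ if the cell is one of the $2^x$ cells in $A$, and $w\ge u$ otherwise. By (3.3),

$$\sum_{J\in\mathcal J_k}e^{-TnI_W(J)}\le2^xe^{-cT\nu/\rho}+2^ke^{-cT\nu}.$$

Since $\rho(x+1)\le C\log n$, it follows that $T_k(W)/n\le C\nu^{-1}\log n\le C4^{-mk}$. Then (3.6) and (4.2) give $R_n^*\le C2^{-mk}$.

Next, for $J\in\mathcal B$,

$$nW(A)\le2\nu2^x\rho^{-1},\qquad\tfrac14\nu\rho^{-1/2}\le nW(J^\circ)\le nW(J)\le\nu\rho^{-1/2}.$$

These bounds are at least $n^c$. Put $a=5\nu2^x\rho^{-1}$ and $b=3\nu\rho^{-1/2}$. Then

$$\frac{a\,2^{-(2m-1)j}}{b\,2^{-(2m-1)K}}\asymp4^{mx}\rho^{-1/2}\asymp1.$$

By (3.4), the conditions (6.2) hold with $\tau$ depending on $m$ only. Both terms in the minimum in (6.3) are of order $\rho^{1/4}2^{-mk}$. Finally,

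$$a\,4^{-mj}\ge c\rho^{-1/2}\log n\ge c\sqrt{\log n}\qquad\text{and}\qquad N\ge n^c.$$

Theorem 3 and the remark following it complete the proof. □

*Proof of Theorem 1(c).* Take $u=1$ and $w=\widetilde w/\int\widetilde w$. Since $\frac12\le\int\widetilde w\le1$, we have $w_1\le1/\rho\le w\le2$, and Lemma 8 applies. □

Nesting the construction gives a fixed density.

**Lemma 9.** *There are a density $w\le2$, positive on $(0,1]$, and sample sizes $n_i\to\infty$, such that almost surely $\min\{Q_{n_i},\mathfrak Q_{n_i}\}\ge c\,\ell_{n_i}^{1/4}$ for all large $i$.*

*Proof.* Put $u_1=1$, $\rho_i=\ell_{n_i}$ and $u_{i+1}=u_i/\rho_i$. Let $k_i$, $l_i$, $A_i$ and $\widetilde w_i$ be the above objects for the parameters $(n_i,\rho_i,u_i)$. Choose the $n_i$ recursively, so large that

$$n_i\ge\max\{n_0,e^{i^2}\},\qquad u_i\ge1/\log n_i,\qquad2^{1-l_i}\le2^{-k_{i-1}-1}\quad(i\ge2).$$

Let $w=c_0\prod_i\widetilde w_i$, with $c_0$ the normalizing constant. At each point of $(0,1]$, only finitely many factors differ from one. The product is at most one and equals one on $[\frac12,1]$, so $1\le c_0\le2$.

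The product of the factors with index less than $i$ is at least $u_i$ everywhere. It equals $u_i$ on $[0,2^{1-l_i})$, since this interval lies in $A_1\cap\dots\cap A_{i-1}$. The product of the factors with index greater than $i$ is at most one, and equals one on $[2^{-k_i-1},1]$. So Lemma 8 applies for each $n_i$, with failure probability at most $e^{-ci}$. The Borel–Cantelli lemma finishes the proof. □

## 8. The loss at all sample sizes

The density of Lemma 9 is tailored to a sparse sequence of sample sizes. In this section, we determine how large a loss can be sustained for all $n$. Put

$$q=1-\frac1{2m},\qquad\theta=2\vartheta=\frac1{(1+\sqrt q)^2},\qquad\alpha=\sqrt{2m(2m-1)}.$$

Then $\frac14<\theta<\frac12$, $\alpha>1$, and

$$\frac\alpha{2m}=\frac{2m-1}\alpha=\sqrt q,\qquad(\alpha+2m-1)\Big(\frac1{2m}+\frac1\alpha\Big)=\frac1\theta. \tag{8.1}$$

Let $\Gamma$ be the Cantor set obtained from $[\frac12,1]$ by repeatedly removing the open middle halves of the remaining intervals. Let $d(t)=\operatorname{dist}(t,\Gamma)$, so that $d\le\frac12$ on $[0,1]$. Define

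$$w(t)=c_0\,\big(t\,d(t)\big)^{\alpha-1}\log\frac1{d(t)}, \tag{8.2}$$

with $w=0$ on $\Gamma$, and with $c_0$ the normalizing constant. This density is continuous, and positive outside the null set $\Gamma\cup\{0\}$.

**Lemma 10.** *For the density (8.2), almost surely, $\min\{Q_n,\mathfrak Q_n\}\ge c(\log n)^\vartheta$ for all large $n$.*

*Proof.* We have $w\asymp t^{\alpha-1}$ on $[0,\frac14]$, and $w\asymp d^{\alpha-1}\log(1/d)$ on $[\frac14,1]$. Up to a constant factor, the function $s^{\alpha-1}\log(1/s)$ is increasing on $(0,\frac12]$.

After $i$ steps in the construction of $\Gamma$, the $2^i$ remaining intervals are the closures of cells of level $2i+1$. Hence the open middle half of any cell $J$ of odd level misses $\Gamma$, and $d\ge|J|/8$ on the middle quarter of $J$. It follows that every cell $J$ contains an interval of length $|J|/8$ on which $d\ge|J|/16$.

Let $k\ge2$. By (3.3), the $i$-th cell of level $k$ in $[0,\frac14]$ has $I_W(J)\ge c\,i^{\alpha-1}2^{-\alpha k}$. Every other cell of level $k$ has $I_W(J)\ge c\,k\,2^{-\alpha k}$. For $y$ large enough,

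$$\sum_{i\ge1}e^{-cyi^{\alpha-1}}+2^ke^{-cyk}\le\tfrac12\qquad\text{for all }k\ge2,$$

and therefore

$$T_k(W)\le C2^{\alpha k}. \tag{8.3}$$

Now let $2^r\le n<2^{r+1}$, with $r$ large, and suppose that $\Omega_n$ occurs. Put

$$k=\Big\lfloor\frac r{2m+\alpha}\Big\rfloor,\qquad j=k-\Big\lfloor\frac\theta{2m}\log_2k\Big\rfloor,$$

and let $K$ be an odd integer within distance one of $k+(\theta/\alpha)\log_2k$. These levels depend on $r$ only. By (8.3), (3.6) and (4.2), we have $R_n^*\le C2^{-mk}$.

Let $A=[0,2^{-j})$. Let $\mathcal B$ consist of the $N=2^{(K-1)/2}$ cells of level $K$ that remain in the construction of $\Gamma$. Then

$$W(A)\asymp2^{-\alpha j},\qquad W(J^\circ)\asymp W(J)\asymp K2^{-\alpha K}\quad(J\in\mathcal B).$$

Take $a=C2^{r-\alpha j}$ and $b=CK2^{r-\alpha K}$, with $C$ large enough. Both are at least $n^c$. By (8.1),

$$\frac{a\,2^{-(2m-1)j}}{b\,2^{-(2m-1)K}}=\frac{2^{(\alpha+2m-1)(K-j)}}K\asymp1.$$

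So by (3.4), the conditions (6.2) hold with $\tau$ depending on $m$ only. Moreover,

$$4^{-mj}\asymp\frac{\log N}b\asymp k^\theta4^{-mk},\qquad a\,4^{-mj}\asymp k^{\theta(1+\sqrt q)}\ge\sqrt k.$$

Since $k\asymp\log n$, Theorem 3 and the remark following it give $Q_n\ge c(\log n)^\vartheta$. They also give $\mathfrak Q_n\ge c(\log n)^\vartheta$ whenever (6.4) and (6.5) hold.

It remains to show that (6.4) and (6.5) hold for all large $n$, almost surely. Condition on the whole design sequence, assuming that $\Omega_n$ occurs for all large $n$. The probability that (6.5) fails is at most $\exp(-n^c)$, which is summable over $n$. Within the block $2^r\le n<2^{r+1}$, the sums in (6.4) are partial sums of independent symmetric variables, with total variance at most $a$. By Lévy's maximal inequality, (6.4) fails somewhere in the block with probability at most $4\exp(-c\sqrt r)$. This is summable over $r$, and the Borel–Cantelli lemma applies. □

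In this example, $\log_2T_k(W)$ grows no faster than a linear function of slope $\alpha$. To show that no other density does worse, we choose sample sizes at which this sequence lies nearly below a tangent line.

**Lemma 11.** *For every design density, there are deterministic sample sizes $n$, tending to infinity, for which $Q_n\le C(\log n)^\vartheta$ on $\Omega_n$.*

*Proof.* Let $t_k=\log_2T_k(W)$. By Lemma 3, this sequence is nondecreasing, and $t_k\ge k$ for $k\ge1$. Put $\gamma=1/(2\theta)$, so that $1<\gamma<2$.

*Case 1: $t_k\ge k^\gamma$ for infinitely many $k$.* For such $k$, take $n=\lfloor2^{k^\gamma}\rfloor$. Then $n/T_k(W)\le1$. For large $k$, (3.6) gives $T_k\ge c/\log n>4^{-mk}$. So $k_n<k$, and by (5.3),

$$Q_n\le Ck^{1/4}\le C(\log n)^{1/(4\gamma)}=C(\log n)^\vartheta.$$

*Case 2: $t_k\le k^\gamma$ for all large $k$.* Let $M$ be a large integer, and put $\eta=(4M)^\gamma/M^2$. Let $k$ maximize $t_i-\eta(i-2M)^2$ over the integers $M\le i\le4M$.

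The value at $i=2M$ is positive. It exceeds the values at $i<2M$, by monotonicity, and the values at $i\ge3M$ are at most zero. Hence $2M\le k<3M$. With $s=2\eta(k-2M)\ge0$, maximality gives

$$t_{k+z}\le t_k+sz+\eta z^2,\qquad|z|\le M.$$

Put $L=\log_2k$. Since $\gamma<2$, we have $\eta(L+1)^2\le1$ for large $M$. Thus

$$T_{k+z}(W)\le2^{sz+1}\,T_k(W),\qquad|z|\le L+1. \tag{8.4}$$

Now take

$$n=\lceil4^{mk}T_k(W)\rceil,\qquad x=\Big\lceil\frac{\theta L}{2m}\Big\rceil,\qquad y=\Big\lfloor\min\Big\{\frac{\theta L}s,L\Big\}\Big\rfloor,$$

with $\theta L/0=\infty$, and put $j=k-x$ and $K=k+y$. Note that $(2m+1)k\le\log_2n\le Ck^\gamma$. By (8.4), for all $i\le K$,

$$\frac n{T_i(W)}\ge\tfrac12\,4^{mk}k^{-\theta},$$

which is much larger than $\log n$. So (3.6) gives $T_i\asymp T_i(W)/n$ for $i\le K$.

In particular, (4.2) gives $R_n^*\ge c2^{-mk}$, and (8.4) gives

$$T_K\le C4^{-mk}2^{sy},\qquad U_j\le2T_j\le C4^{-mk}2^{-sx}.$$

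By Theorem 2,

$$Q_n^2\le C\Big\{4^{mx}+2^{sy}+k\,2^{-(2m-1)(x+y)-sx}\Big\}.$$

The first two terms are at most $Ck^\theta$. If $s\le\theta$, then $y\ge L-1$, and the third term is at most $2$. If $s>\theta$, then $y\ge\theta L/s-1$, and the third term is at most $Ck^\kappa$, where

$$\kappa=1-\theta\Big(q+\frac{2m-1}s+\frac s{2m}\Big)\le1-\theta\,(q+2\sqrt q)=\theta,$$

by the inequality of the arithmetic and geometric means. In both cases, $Q_n\le Ck^{\theta/2}\le C(\log n)^\vartheta$. Letting $M\to\infty$ gives the required sample sizes. □

*Proof of the Main Theorem.* The first bound in (a) is Theorem 1(a). The second follows from Lemma 11, since almost surely $\Omega_n$ occurs for all large $n$. Part (b) is Lemma 9, and part (c) is Lemma 10. □
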